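# Influence Maximization with Priority: Optimal Guarantees for a High-Probability Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence maximization with priority (IMP) asks for $k$ seeds of largest expected spread that activate, in expectation, at least $T$ nodes of a priority set. An expectation says little about the one campaign that is actually run. We therefore require the threshold to be reached with probability at least $1-\delta$, under the independent cascade model on arbitrary directed graphs. This constraint is not submodular.

Let $\rho=1-1/e$, fix $\epsilon>0$, and let $\delta$ be smaller than a constant depending on $\epsilon$. We find at most $k$ seeds with two guarantees. Their spread is at least $\rho-\epsilon$ times that of the best feasible seed set. They activate fewer than $(\rho-\epsilon)T$ priority nodes with probability at most $\delta^{\rho-\epsilon}$.

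The algorithm is randomized. It takes time polynomial in the graph size and $1/\delta$ when $k\ge C_\epsilon\ln(1/\delta)$, and polynomial time for every $k$ when $\delta$ is fixed. Unless NP = RP, none of the three constants $\rho$ can be improved while the other two are kept, even when $T=k$.

## 1 Introduction

Influence maximization (IM) looks for $k$ nodes of a network whose cascade is as large as possible in expectation [13]. A campaign often has an audience that it must not miss. Pham et al. [16] model this by *influence maximization with priority* (IMP), where the seeds must activate at least $T$ nodes of a priority set $P$ in expectation.

Wang et al. [19] give the state-of-the-art algorithm for IMP, and they identify a weakness of the formulation: a feasible seed set can fall short of $T$ in the cascade that occurs. Their remedy is to choose seeds adaptively. It needs one observation per seed and a budget $k\ge T$, and its data-dependent ratio can be zero.

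We ask how reliably a single seed set, chosen in advance, can reach the priority set. Three quantities compete for the budget: the spread, the threshold, and the confidence $\ln(1/\delta)$. We show that a fraction $1-1/e$ of all three can be secured at once, up to any fixed $\epsilon$. Our contributions are as follows.

- We give an algorithm, Anchor-And-Reweight (AAR), that attains $1-1/e-\epsilon$ in all three quantities for every sufficiently small $\delta$. It uses no extra seeds and no assumption on the graph. For $k\ge C_\epsilon\ln(1/\delta)$ it runs in time polynomial in $n$ and $1/\delta$, where $n$ is the number of nodes. In particular, it covers $\delta=1/n$ once $k\ge C_\epsilon\ln n$. (Section 3)
- We prove that improving any one of the three constants, while keeping the other two, is NP-hard. This holds for $T=k$, which lies in the regime of [16, 19]. (Section 4)

The main new ingredient is a change of measure between the lower tails of two random seed sets. If one fails much more often than the other, reverse reachable sets sampled from its failures reveal a direction of improvement.

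The results are theoretical. The degree of the polynomial grows very quickly as $\epsilon\to0$, and we report no experiments.

## 2 Preliminaries

### 2.1 Problem Definition

**Diffusion model.** Let $G=(V,E)$ be a directed graph with $n$ nodes. In the independent cascade (IC) model, each edge is live independently with a given probability. A seed set $S$ activates every node that it reaches along live edges. Let $I(S)$ and $I_P(S)$ count the active nodes in $V$ and in $P$, and put $\sigma(S)=\mathbb E[I(S)]$.

Given the active set $A$, the edges of the residual graph $G-A$ are still independent, with their original probabilities.

**Problem statement.** An instance of *chance-constrained IMP* consists of $G$, $P$, a threshold $T>0$, a budget $k\le n$ and a number $\delta\in(0,1)$. A set $S$ is *feasible* if
$$|S|\le k\quad\text{and}\quad \Pr[I_P(S)<T]\le\delta .$$
We assume that a feasible set exists, which is automatic when $T\le\min\{k,|P|\}$. Let $O$ be a feasible set of largest spread. We may take $|O|=k$.

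A set $S$ with $|S|\le k$ is an *$(\alpha_1,\alpha_2,\alpha_3)$-approximation* if
$$\sigma(S)\ge\alpha_1\sigma(O)\quad\text{and}\quad\Pr[I_P(S)<\alpha_2T]\le\delta^{\alpha_3}.$$
Throughout, $\rho=1-1/e$ and $L=\ln(1/\delta)$.

### 2.2 Existing Solutions Revisited

**Expectations.** The algorithms IGS [16] and SAR [19] control only $\mathbb E[I_P(S)]$. Multi-objective submodular maximization [4] can secure about a $\rho$ fraction of both $\sigma$ and $\mathbb E[\min\{I_P,T\}]$. However small $\delta$ is, that guarantee allows $I_P(S)=0$ with probability $1/e$.

**Concentration.** Zhang et al. [21] meet a probabilistic coverage requirement by enlarging the seed set. Their bound has a logarithmic factor, and an additive term that depends on the standard deviation of the cascade size.

**Exponential moments.** A percolation inequality [3] implies that $-\ln\mathbb E[e^{-\lambda I_P(S)}]$ is submodular (Appendix A.1). Greedy selection with $\lambda=L/T$, followed by Markov's inequality, gives $\Pr[I_P(S)<\alpha T]\le2\delta^{\rho-\alpha}$. The threshold and the confidence must then share a single factor $\rho$. We want the full factor for each.

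## 3 Anchor-And-Reweight Approach

### 3.1 Framework Overview

We prove a guarantee of $\rho-14\epsilon$ and rescale $\epsilon$ at the end. Assume that $1/\epsilon\ge100$ is an integer, and set
$$\Lambda=\frac{3L}{\epsilon T},\qquad B=\Lambda T+2L,\qquad M=\frac9{\epsilon^2},\qquad C=\frac{20}{\epsilon^2}.$$
A *constant* is a number that depends only on $\epsilon$. For example, $B/L$ is a constant. All lemmas assume that $L$ and $k/L$ exceed sufficiently large constants.

The anchor stage picks a small set $Z$ after which no node has a large marginal effect. The reweight stage searches over intensity vectors $y\in\mathbb R_{\ge0}^V$.

Let $S_y$ contain each node $v$ independently with probability $1-e^{-y_v}$. Write
$$D_y=Z\cup S_y,\qquad F(y)=\mathbb E[\sigma(D_y)],\qquad y(X)=\sum_{v\in X}y_v .$$
Probabilities involving $D_y$ are over both the seeds and the edges. The unknown target of the search is $y^*=(1-3\epsilon)\mathbf 1_O$.

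**Algorithm 1: Anchor-And-Reweight**

1. Compute the anchor $Z$ (Section 3.2).
2. Build a tree of depth $N=O(\log n)$ whose vertices are vectors of total mass $(1-3\epsilon)k$. The root is the uniform vector. A vertex $y$ has one child for each test $g$ of Section 3.3. That child is proportional to $(y_v\exp(g_v\sqrt{8\ln n/N}))_{v\in V}$.
3. Draw one candidate $D_y$ at each vertex.
4. Repeat steps 2 and 3 independently $O(\log n)$ times.
5. Keep the candidates $S$ with $|S|\le k$ whose estimated probability of $I_P(S)<(\rho-13\epsilon)T$ is at most $\frac34\delta^{\rho-14\epsilon}$. Return the one with the largest estimated spread.

### 3.2 Anchor Stage

Define $h(S)=-\ln\mathbb E[e^{-\Lambda I_P(S)}]$. Run $\lfloor\epsilon k\rfloor$ greedy steps for $\sigma$, and separately for $\min\{h,2B\}$, estimating all values within $1/k$. Let $Z$ be the union of the two results.

**Lemma 3.1.** *We have $|Z|\le2\epsilon k$. With high probability, the following hold for all $S\supseteq Z$ and all $v$.*

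1. *$\sigma(S\cup\{v\})-\sigma(S)\le C\sigma(Z)/k$.*
2. *If $h(Z)\le B$, then $h(S\cup\{v\})-h(S)\le CL/k$.*

From now on $Z$ is a fixed set with these properties.

### 3.3 Reweight Stage

**The failure law.** For $0<a\le T$, soften the event $I_P<a$ by setting
$$\xi_a(x)=\min\{1,e^{-\Lambda(x-a)}\},\qquad \Phi_a(y)=\mathbb E[\xi_a(I_P(D_y))].$$
Thus $\Pr[I_P(D_y)<a]\le\Phi_a(y)$. The *failure law* $Q_{y,a}$ is the distribution of seeds and edges with density $\xi_a(I_P(D_y))/\Phi_a(y)$. Let $A$ be the active set.

Extend $Q_{y,a}$ by $M$ rounds of marking. Each round marks every node of $P\setminus A$ independently with probability $1-e^{-\Lambda/M}$. Let $R_j$ be the set of nodes with a live path to a node marked in the first $j$ rounds, so that $R_0=\emptyset$. Define
$$\tau_j(v)=Q_{y,a}\big[\,v\in R_j\setminus R_{j-1}\ \text{ and }\ y(R_j)\le B\ \big|\ A,R_1,\dots,R_{j-1}\big].$$

Let $X_v$ count the priority nodes that $v$ activates in a fresh realization of $G-A$, with $X_v=0$ for $v\in A$. Put
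$$f_\lambda(v\mid A)=\mathbb E[1-e^{-\lambda X_v}],\qquad f=f_\Lambda .$$
This quantity increases with $\lambda$ and decreases as $A$ grows.

Given $A,R_1,\dots,R_{j-1}$, the set $R_j\setminus R_{j-1}$ is generated by new marks and fresh edges in $G-(A\cup R_{j-1})$. Hence $\tau_j$ can be estimated by simulation, and $\tau_j(v)\le f(v\mid A)$.

**The tests.** The algorithm uses $a=(\rho-13\epsilon)T$ and two constants, $\gamma\le1/2$ and $K>C$, which are fixed in the proof of Theorem 3.5. At a vertex $y$, it draws $t$ uniformly from $[1-\gamma,1]$. It then draws $(A,R_1,\dots,R_M)$ from $Q_{ty,a}$ by rejection sampling. The tests are estimates of the following $M+3$ vectors in $[0,1]^V$:

- the vectors $\frac{k}{KL}\bar\tau_j$ for $1\le j\le M$, where $\bar\tau_j=\min\{\tau_j,KL/k\}$ is computed for $ty$;
- the vector $\frac{k}{KL}u$, where $u(v)=\mathbb E_{Q_{ty,a}}[(f(v\mid A)-KL/k)_+]$;
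- the vector $\frac{k}{C\sigma(Z)}\nabla F(y)$;
- the zero vector.

Rejection sampling is cut off after $\mathrm{poly}(n)/\delta$ trials. If it fails, the affected tests are set to zero.

### 3.4 Theoretical Analysis

The proofs are in Appendix A.2.

The anchor bounds the effect of a node on average over failures. In a particular failure, some nodes may still have a large effect. The first lemma shows that such nodes matter little in total.

**Lemma 3.2.** *Let $0<a\le T$, $\Phi_a(y)\ge\delta$, $0<\gamma\le1/2$ and $K>C$. Then $\mathbb E_{Q_{ty,a}}[f(v\mid A)]\le CL/k$ for all $v$ and all $t\in[0,1]$. Moreover, for $t$ uniform in $[1-\gamma,1]$,*
$$\mathbb E_t\,\mathbb E_{Q_{ty,a}}\sum_v y_v\,f(v\mid A)\,\mathbf 1\{f(v\mid A)>KL/k\}\ \le\ \frac{4B}{\sqrt\gamma\,\ln(K/C)}.$$

The second lemma shows that the target keeps almost a $\rho$ fraction of both the threshold and the confidence.

**Lemma 3.3.** $\Pr[I_P(D_{y^*})<(\rho-12\epsilon)T]\le\delta^{\rho-12\epsilon}$.

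The third lemma shows that a gap in failure probability is visible to the vectors $\tau_j$.

**Lemma 3.4.** *There is a constant $\kappa\in(0,1)$ with the following property. Suppose that $0<a\le T$, $\Phi_a(y)\ge\delta$, and*
$$\Pr[I_P(D_{y^*})<a+\epsilon T]\le\delta^{\epsilon}\,\Phi_a(y).$$
*Then $\sum_{j=1}^M\mathbb E_{Q_{y,a}}[\langle y^*-y,\tau_j\rangle_+]\ge\kappa L$.*

These lemmas imply that some branch of the tree makes progress until it reaches a good vector.

**Theorem 3.5.** *For every $\epsilon>0$ there are $\delta_\epsilon,C_\epsilon>0$ and a randomized algorithm for chance-constrained IMP under the IC model with the following guarantee. If $\delta\le\delta_\epsilon$, it returns a $(\rho-\epsilon,\rho-\epsilon,\rho-\epsilon)$-approximation with probability at least $1-1/n$. Its running time is $(n/\delta)^{O_\epsilon(1)}$ if $k\ge C_\epsilon\ln(1/\delta)$, and $n^{O_\epsilon(\ln(1/\delta))}$ otherwise.*

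## 4 Optimality of the Guarantee

**Theorem 4.1.** *For every $\epsilon\in(0,0.1)$ there is $\eta>0$ such that the following holds for every fixed $\delta\in(0,1/4]$. Suppose that $\alpha_1,\alpha_2,\alpha_3\ge\rho-\eta$ and that one of them is at least $\rho+\epsilon$. Unless NP = RP, no randomized polynomial-time algorithm finds an $(\alpha_1,\alpha_2,\alpha_3)$-approximation with probability at least $2/3$. This holds even on acyclic graphs with $T=k$.*

The bounds on $\alpha_1$ and $\alpha_2$ follow the usual reduction from maximum coverage. The bound on $\alpha_3$ needs an all-or-nothing cascade that cannot be triggered by seeding a hub. A critical branching process provides one. The proof is in Appendix A.3.

## 5 Related Work

**Priority and group constraints.** IMP is due to Pham et al. [16]. Wang et al. [19] improve its data-dependent guarantee in experiments and introduce the adaptive version. Gershtein et al. [12] constrain the expected coverage of several groups. Chekuri et al. [4] and Udwani [18] treat several submodular objectives, and they also begin by removing elements with large marginals.

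**Risk.** Zhang et al. [21] show that probabilistic coverage is not submodular. Maehara [14] proves that the conditional value at risk of a general random submodular function is inapproximable. Ohsaka and Yoshida [15] and Wilder [20] obtain guarantees for portfolios of sets. Theorem 3.5 concerns a single set within the original budget, and it relaxes the threshold and the confidence instead.

**Techniques.** We use the correlation inequalities of van den Berg, Häggström and Kahn [3]. The random marks are the ghost field of percolation theory [1]. Concavity of coverage under Poisson rounding appears in [7]. Imitating an unknown vector through a short sequence of bounded tests follows the boosting proofs of dense model theorems [17]. The tilting step in Lemma 3.3 is Cramér's method [6]. De Azevedo and Hennebelle [5] also study nodes of large residual influence. They remove such nodes by adaptive seeding, whereas Lemma 3.2 bounds their effect without any observation.

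## 6 Conclusion

For small $\delta$, chance-constrained IMP under the IC model has the same approximation threshold $1-1/e$ in its spread, its priority threshold and its confidence. One seed set attains all three up to any fixed $\epsilon$. Three questions remain open: a practical running time, polynomial time when $k=o(\ln(1/\delta))$, and a comparable guarantee against adaptive policies.

## A Appendix

### A.1 Correlation and Regret Bounds

**Fact 1** ([3], Theorem 3.2 and inequality (17)). *Consider a directed graph with independent live edges and a node $s$. Let $X$ and $Y$ be sets of other nodes.*

1. *Conditioned on $s\not\to X$, any two increasing functions of the set of live edges reachable from $s$ are nonnegatively correlated.*
2. $\Pr[s\not\to X]\Pr[s\not\to Y]\le\Pr[s\not\to X\cup Y]\Pr[s\not\to X\cap Y]$.

**Fact 2** ([10]; [11], Theorem 2.2). *Let $x_1$ be the uniform distribution on $V$. Let $x_{i+1}(v)$ be proportional to $x_i(v)\exp(g_i(v)\sqrt{8\ln n/N})$, where $g_i\in[0,1]^V$. Then $\sum_{i=1}^N\langle x^*-x_i,g_i\rangle\le\sqrt{N\ln n}$ for every distribution $x^*$.*

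Add a sink $\omega$, with an edge of probability $1-e^{-\Lambda}$ from every priority node. Then $\Pr[S\not\to\omega]=e^{-h(S)}$. Fact 1(2), applied to the reversed graph, shows that the monotone function $h$ is submodular.

Let $D$ be a seed set with independent memberships, possibly a fixed set. Represent it by edges from a new source $s$, and let $\Pi$ be the law conditioned on $s\not\to\omega$. Let $Q$ be the law with density proportional to $\xi_a(I_P(D))$.

The density of $A$ under $Q$, relative to its law under $\Pi$, is proportional to $e^{\Lambda\min\{|A\cap P|,a\}}$. This increases with $A$, so Fact 1(1) gives
$$\mathbb E_Q[g(A)]\le\mathbb E_\Pi[g(A)]\quad\text{for every decreasing }g.\tag{1}$$

Now let $S\subseteq S'$ and take $D=S$. Let $X$ count the priority nodes that $S'$ activates in $G-A$. The function $\mathbb E[e^{-\Lambda X}\mid A]$ increases with $A$, and its mean under $\Pi$ is $e^{h(S)-h(S')}$. Since $\xi_a(x+X)\ge\xi_a(x)e^{-\Lambda X}$, inequality (1) yields
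$$\mathbb E[\xi_a(I_P(S'))]\ge e^{h(S)-h(S')}\,\mathbb E[\xi_a(I_P(S))].\tag{2}$$

We also use the elementary bound
$$\xi_a(x)\le e^{\lambda(a-x)}\qquad(0\le\lambda\le\Lambda).\tag{3}$$

### A.2 Proofs for Results in Section 3

**Proof of Lemma 3.1.** Each greedy step is within $4/k$ of the best marginal gain, and marginal gains only decrease. After $b\ge\epsilon k/2$ steps, every marginal gain is therefore at most $1/b$ times the value reached, plus $4/k$.

For $\sigma$ this is at most $C\sigma(Z)/k$. For $\min\{h,2B\}$ it is at most $CL/k$. If $h(Z)\le B$, the truncation does not affect the marginals at $Z$, because $CL/k<B$. Submodularity extends both bounds to supersets of $Z$. ∎

**Proof of Lemma 3.2.** Let $R\subseteq V$ be the set of nodes that reach $\omega$, and let $\Pi_t$ be the conditioned law for $D_{ty}$. Put
$$\ell(t)=-\ln\Pr[D_{ty}\not\to\omega]=-\ln\mathbb E\big[e^{-ty(R)}\mathbf 1\{Z\cap R=\emptyset\}\big].$$
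By (3), $0\le h(Z)\le\ell(t)\le\Lambda a+L\le B$ for $t\in[0,1]$.

Conditioning on the seeds and applying Lemma 3.1 gives
$$\mathbb E_{\Pi_t}[f(v\mid A)]=\Pi_t[v\in R]\le CL/k .$$
Together with (1), this proves the first claim.

We have $\ell'(t)=\mathbb E_{\Pi_t}[y(R)]$ and $-\ell''(t)=\mathrm{Var}_{\Pi_t}(y(R))$. Concavity gives $0\le\ell'(t)\le\ell(t)/t\le2B$ on $[1/2,1]$. Integrating $-\ell''$ over $[1-\gamma,1]$, we obtain
$$\mathbb E_t\,\mathrm{Var}_{\Pi_t}(y(R))\le2B/\gamma.\tag{4}$$

Fix $t$ and write $\Pi=\Pi_t$. Call $v$ *heavy* if $f(v\mid A)>KL/k$, and put
$$w_v(A)=1+(K/C)\,\mathbf 1\{v\text{ is heavy}\}.$$
By Markov's inequality, $\mathbb E_\Pi[w_v]\le2$.

*Exploring $R$.* Replace every edge of probability less than 1 by equivalent parallel edges of probability at most $1/2$. Start with $Y=\{\omega\}$. Repeatedly expose an edge from a node $x\notin Y$ into $Y$, and add $x$ to $Y$ if the edge is live. Under $\Pi$, the process ends with $Y=R\cup\{\omega\}$. Consider the $\Pi$-martingales
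$$r_v=\Pi[v\in R\mid\text{history}],\qquad q_v=\mathbb E_\Pi[w_v\mid\text{history}],\qquad r=\sum_vy_vr_v .$$

Consider a step whose outcome is not already determined. Let $p\le1/2$ be the probability of its edge, and let $\pi\in(0,1)$ be the conditional $\Pi$-probability that the edge is live. Superscripts 1 and 0 denote values after a live and a dead outcome.

In the graph without this edge and the exposed edges, put $m^0=\Pr[s\not\to Y]$ and $m^1=\Pr[s\not\to Y\cup\{x\}]$. Let $\beta=\ln(m^0/m^1)\ge0$. The odds of $\pi$ are $e^{-\beta}$ times the odds of $p$. We need three observations.

- We have $q_v^1m^1\le q_v^0m^0$, because the two sides integrate the same positive function $w_v(A)$ over nested events. So $\ln q_v^1-\ln q_v^0\le\beta$.
- We have $r_v^1\ge r_v^0$. To see this, contract $Y$ to one node and reverse all edges. Then apply Fact 1(1) to the events that the edge is live and that $v$ is reached.
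- The relative entropy satisfies $\mathrm{KL}(\pi\|p)\ge\pi(1-\pi)\beta^2/2$. Indeed, it equals $\int_0^\beta(\beta-z)\pi_z(1-\pi_z)\,dz$, where $\pi_z\in[\pi,1/2]$ has $e^z$ times the odds of $\pi$.

*A potential.* Let $U=\sum_vy_vr_v\ln q_v$. Since $\ln q_v$ is a supermartingale, the drift of $r_v\ln q_v$ in one step is at most the conditional covariance of $r_v$ and $\ln q_v$. By the first two observations, the drift of $U$ is at most $\pi(1-\pi)(r^1-r^0)\beta$.

Summing over the steps,
$$\mathbb E_\Pi\sum\pi(1-\pi)(r^1-r^0)^2=\mathrm{Var}_\Pi(y(R)).$$
The third observation and the chain rule for relative entropy give
$$\mathbb E_\Pi\sum\pi(1-\pi)\beta^2\le2\,\mathrm{KL}(\Pi\|\Pr)=2\ell(t)\le2B.$$
Initially $U\le2B\ln2$. By Cauchy–Schwarz,
$$\mathbb E_\Pi[U_{\rm end}]\le2B+\sqrt{2B\,\mathrm{Var}_\Pi(y(R))}.$$

At the end $r_v=\mathbf 1\{v\in R\}$. Jensen's inequality for $\ln q_v$ therefore gives
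$$\mathbb E_\Pi[U_{\rm end}]\ge\ln(K/C)\sum_vy_v\,\Pi[v\in R\text{ and }v\text{ is heavy}].$$
The last sum equals $\mathbb E_\Pi\sum_vy_vf(v\mid A)\mathbf 1\{v\text{ is heavy}\}$. Its integrand decreases with $A$, so (1) transfers the bound to $Q_{ty,a}$. Averaging over $t$ and using (4) finishes the proof. ∎

**Proof of Lemma 3.3.** Put $\theta=\rho-12\epsilon$ and $a=\theta T$, and suppose that the claim fails. Then $\Phi_a(ty^*)\ge e^{-\theta L}$ for all $t\in[0,1]$. We extend failures of the random subset of $O$ to failures of $O$ itself.

*Step 1: a typical failure.* Let $\zeta=\epsilon/(2C)$. Apply Lemma 3.2 to $y^*$, with $\gamma=\epsilon$ and a large constant $K'$. It gives $t\in[1-\epsilon,1]$ such that, under $Q=Q_{ty^*,a}$, the sum
$$H(A)=\sum_{v\in O}f(v\mid A)\,\mathbf 1\{f(v\mid A)>K'L/k\}$$
has mean at most $\epsilon\zeta L/4$.

Each node of $O$ lies in $S_{ty^*}$ with the same probability $p\in[\rho-2\epsilon,\rho]$. Put $w=(1-p)/p\in[1/2,1]$.

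Run the cascade of $Z$, and then process the nodes of $O$ in a fixed order while maintaining a product. Let $A'$ be the current active set.

- If $v$ is selected and activates $X$ new priority nodes, multiply the product by $e^{-\lambda X}$.
- Otherwise, multiply it by $1+f_\lambda(v\mid A')/w$.

Each factor has conditional mean 1. Since $f_\lambda$ decreases with the active set and vanishes on active nodes,
$$\mathbb E\Big[e^{-\lambda|A\cap P|}\prod_{v\in O}\big(1+f_\lambda(v\mid A)/w\big)\Big]\le1 .$$
By (3), the product over $O$ has $Q$-mean at most $e^{\lambda a+\theta L}$ for $\lambda\le\Lambda$.

Apply Markov's inequality at the $3/\epsilon^2$ positive multiples of $\epsilon L/T$ up to $\Lambda$, and use monotonicity in $\lambda$ between them. Note also that $Q[|A\cap P|>a+\epsilon T]\le e^{-2L}$. Thus the following hold together with $Q$-probability at least $1/2$:
$$|A\cap P|\le a+\epsilon T,\qquad H(A)\le\epsilon\zeta L,$$
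$$\sum_{v\in O}\ln\big(1+f_\lambda(v\mid A)/w\big)\le\lambda a+\theta L+2\epsilon L\qquad(0\le\lambda\le\Lambda).$$
Because $\xi_a\le1$, this event has ordinary probability at least $e^{-\theta L}/2$.

*Step 2: adding almost all of $O$.* Fix such an $A$, and add each node of $O$ independently with probability $1-\zeta$. Residual graphs only shrink as seeds are added. Hence the number of new priority nodes is stochastically dominated by a sum $Y$ of independent variables $Y_v$, with
$$\psi(\lambda):=-\ln\mathbb E[e^{-\lambda Y}]=\sum_{v\in O}-\ln\big(1-(1-\zeta)f_\lambda(v\mid A)\big).$$

Let $\lambda\le\Lambda$. The nodes counted in $H(A)$ contribute at most $H(A)/\zeta\le\epsilon L$. Every other term is at most $(1+O(K'L/k))\,w\ln(1+f_\lambda/w)$. As $k/L$ is large,
$$\psi(\lambda)\le w(\lambda a+\theta L)+4\epsilon L\le B.\tag{5}$$

By concavity, $\psi'(\Lambda)\le\psi(\Lambda)/\Lambda\le wa+\epsilon T$. Let $\lambda$ be the least number in $[\epsilon L/T,\Lambda]$ with $\psi'(\lambda)\le wa+\epsilon T$.

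Tilt the law of $Y$ by the density $e^{-\lambda Y+\psi(\lambda)}$. The tilted mean is $\psi'(\lambda)$. We have $x^2e^{-x}\le2(1-e^{-x})$ and $\mathbb E[e^{-\lambda Y_v}]\ge\zeta$. So the tilted variance is at most $2\psi(\lambda)/(\zeta\lambda^2)=O(T^2/L)$.

Hence $|Y-\psi'(\lambda)|\le\epsilon T$ with tilted probability at least $1/2$. On this event $Y\le wa+2\epsilon T$, and also $\lambda Y\ge\lambda wa-\epsilon L$. The second bound is immediate if $\lambda=\epsilon L/T$. Otherwise it follows from $\psi'(\lambda)=wa+\epsilon T$. Undoing the tilt and using (5),
$$\Pr[Y\le wa+2\epsilon T]\ge\tfrac12e^{-w\theta L-5\epsilon L}.$$

Let $O'$ be the set of nodes of $O$ selected in either step, and put $b=(1-7\epsilon)T$. Since $(1+w)\theta=\theta/p\le1-10\epsilon$,
$$\Pr[I_P(Z\cup O')\le b]\ge\tfrac14\delta^{1-5\epsilon}.$$

*Step 3: adding the rest.* A Chernoff bound gives $\Pr[|O\setminus O'|>2\zeta k]\le e^{-\zeta k/3}\le\delta$. Hence some fixed $O''\subseteq O$ satisfies
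$$|O\setminus O''|\le2\zeta k\quad\text{and}\quad\Pr[I_P(Z\cup O'')\le b]\ge\delta^{1-4\epsilon}.$$

As in the proof of Lemma 3.2, $h(Z)\le B$. By Lemma 3.1, adding the missing nodes raises $h$ by at most $2\zeta CL=\epsilon L$. By (2),
$$\mathbb E[\xi_b(I_P(Z\cup O))]\ge\delta^{1-3\epsilon}.$$
Feasibility of $O$ bounds the left side by $\delta+e^{-7\epsilon\Lambda T}\le2\delta$. This is a contradiction for large $L$. ∎

**Proof of Lemma 3.4.** Write $Q=Q_{y,a}$, $\Phi=\Phi_a(y)$, $a'=a+\epsilon T$ and $\lambda_j=j\Lambda/M$. Extend the ordinary law $\Pr$ by $M$ marking rounds that act on all of $P$.

*Step 1: a change of measure.* Consider the seeds, the edges and the first $j$ rounds. On these variables, the density of $Q$ with respect to $\Pr$ is
$$\Phi^{-1}\,\xi_a(I_P(D_y))\,e^{\lambda_jI_P(D_y)}\,\mathbf 1\{D_y\cap R_j=\emptyset\}.$$
Apply (3) and integrate out $S_y$. For every function $W\ge0$ of the edges and the first $j$ rounds,
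$$\mathbb E_Q[W]\le\frac{e^{\lambda_ja}}{\Phi}\,\mathbb E\big[W\,e^{-y(R_j)}\,\mathbf 1\{Z\cap R_j=\emptyset\}\big].\tag{6}$$
Taking $W=e^{y(R_M)}$ shows that $Q[y(R_M)>B]\le\delta$.

*Step 2: a good event.* Define
$$\mathcal G_j=\{y(R_j)\le B\ \text{ and }\ y^*(R_j)\le y(R_j)+\epsilon L/3\},\qquad\mathcal G=\bigcap_{j=1}^M\mathcal G_j .$$
Let $\nu=\epsilon L/(6M)$, $c_0=(\nu/(B+2\nu))^M$ and $\kappa=c_0\nu/(2L)$. Both $c_0$ and $\kappa$ are constants. Suppose that the conclusion of the lemma fails.

Put $\Delta_j=(y^*-y)(R_j\setminus R_{j-1})\,\mathbf 1\{y(R_j)\le B\}$. Then $\Delta_j\ge-B$. Its mean given $A,R_1,\dots,R_{j-1}$ is $m_j=\langle y^*-y,\tau_j\rangle$.

If $m_j\le\nu$, Markov's inequality for $\Delta_j+B$ shows that $\Delta_j\le2\nu$ with conditional probability at least $\nu/(B+2\nu)$. So with probability at least $c_0$, every $j$ satisfies $m_j>\nu$ or $\Delta_j\le2\nu$.

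By our supposition, the probability that some $m_j$ exceeds $\nu$ is at most $\kappa L/\nu=c_0/2$. Therefore
$$Q[\mathcal G]\ge c_0/2-\delta.\tag{7}$$

*Step 3: crossing the threshold.* Draw $S^*$ as $S_{y^*}$, independently of everything else. Put
$$D^*=Z\cup S^*,\qquad p^*=\Pr[I_P(D^*)<a'],\qquad J_j=I_P\big(Z\cup(S^*\setminus R_j)\big).$$
The sequence $J_0,\dots,J_M$ is nonincreasing, so one of three cases occurs.

(a) *$J_0<a'$.* By (6) with $j=0$, this has $Q$-probability at most $p^*/\Phi$.

(b) *$J_M\ge a'$.* Given $R_M$, the set $S^*\setminus R_M$ is distributed as $S^*$ conditioned on avoiding $R_M$. That event has probability $e^{-y^*(R_M)}$. By (6),
$$Q[\mathcal G_M,\ J_M\ge a']\le\frac{e^{\Lambda a+\epsilon L/3}}\Phi\Pr[D^*\cap R_M=\emptyset,\ I_P(D^*)\ge a'].$$
The last probability is at most $e^{-\Lambda a'}$. Since $\Lambda(a'-a)=3L$, the right side is at most $\delta$.

(c) *$J_j<a'\le J_{j-1}$ for some $j\ge1$.* Fix the edges and marks. Starting from $S^*\setminus R_j$, restore the seeds in $R_j\setminus R_{j-1}$ in a fixed order. Exactly one restored seed $v$ makes the count reach $a'$.

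For a fixed $v$, the seeds present before its turn are independent of the event $v\in S^*$, which has probability at most $y^*_v$. They are distributed as $S^*$ conditioned on avoiding a certain set between $R_{j-1}$ and $R_j$. So the probability of (c) is at most
$$e^{y^*(R_j)}\sum_{v\in R_j\setminus R_{j-1}}y^*_v\,\Pr_{S^*}\big[S^*\cap R_{j-1}=\emptyset,\ \mathcal C_v\big],$$
where $\mathcal C_v$ is the event $I_P(D^*)<a'\le I_P(D^*\cup\{v\})$.

Let $R'$ be the set of nodes that reach a mark of round $j$. Then $R_j\setminus R_{j-1}\subseteq R'\subseteq R_j$, and $y^*(R')\le2B$ on $\mathcal G_j$. By (6), the $Q$-probability that both $\mathcal G_j$ and (c) hold is at most
$$\frac{e^{\lambda_ja+\epsilon L/3}}\Phi\,\mathbb E\Big[\mathbf 1\{y^*(R')\le2B\}\sum_{v\in R'}y^*_v\,\mathbf 1_{\mathcal C_v}\,\mathbf 1\{(D^*\cup\{v\})\cap R_{j-1}=\emptyset\}\Big].$$

Condition on the edges, on $S^*$ and on round $j$. On $\mathcal C_v$, the set $D^*\cup\{v\}$ activates at least $a'$ priority nodes. The first $j-1$ rounds miss all of them with probability at most $e^{-\lambda_{j-1}a'}$. So the expectation is at most $2Be^{-\lambda_{j-1}a'}p^*$.

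Finally, $\lambda_ja-\lambda_{j-1}a'\le\Lambda T/M=\epsilon L/3$. The bound for this $j$ is therefore at most $2Be^{2\epsilon L/3}p^*/\Phi$.

Adding the three cases and using $p^*/\Phi\le e^{-\epsilon L}$,
$$Q[\mathcal G]\le\delta+(2BM+1)\,e^{-\epsilon L/3}.$$
This contradicts (7) for large $L$. ∎

**Proof of Theorem 3.5.** First assume that $k/L$ is large. Put $a=(\rho-13\epsilon)T$. Call $y$ *good* if
$$\Phi_a(y)\le\delta^{\rho-13\epsilon}\quad\text{and}\quad F(y)\ge(1-\epsilon)F(y^*).$$
Set $\gamma=\kappa L/(8B)$. Choose $K$ so that the bound of Lemma 3.2 is at most $\kappa L/(4M)$.

*Progress.* Let $x$ and $x^*$ be $y$ and $y^*$ divided by their common mass $(1-3\epsilon)k$. Suppose that $y$ is not good. We claim that the exact tests satisfy
$$\mathbb E\Big[\max_g\,\langle x^*-x,g\rangle\Big]\ge c:=\min\Big\{\frac\epsilon C,\ \frac{\kappa}{4MK}\Big\}.\tag{8}$$

Suppose first that $F(y)<(1-\epsilon)F(y^*)$. The function $F$ is concave, since it is $\sigma(Z)$ plus a nonnegative combination of terms $1-e^{-y(X)}$. Hence
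$$\langle y^*-y,\nabla F(y)\rangle\ge\epsilon F(y^*)\ge\epsilon\sigma(Z).$$
The coordinates of $\nabla F(y)$ are expected marginal gains, so they lie in $[0,C\sigma(Z)/k]$. This gives (8).

Otherwise $\Phi_a(ty)\ge\Phi_a(y)>\delta^{\rho-13\epsilon}$ for all $t\in[0,1]$. By Lemma 3.3, we may apply Lemma 3.4 to $ty$, which gives
$$\sum_j\mathbb E[\langle y^*-ty,\tau_j\rangle_+]\ge\kappa L .$$

The definition of $\tau_j$ implies $\sum_j\mathbb E\langle ty,\tau_j\rangle\le B$. Replacing $ty$ by $y$ in the inner products therefore loses at most $2\gamma B=\kappa L/4$.

Since $\tau_j\le f(\cdot\mid A)$, replacing each $\tau_j$ by $\bar\tau_j$ loses at most $M\langle y^*,u\rangle$ in total. By Lemma 3.2, $u\le CL/k$ and $\mathbb E_t\langle y,u\rangle\le\kappa L/(4M)$. Thus
$$\mathbb E\Big[\sum_j\langle y^*-y,\bar\tau_j\rangle_++M\langle y^*-y,u\rangle_+\Big]\ge\kappa L/2 .$$
As the zero vector is a test, (8) follows.

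*Some branch succeeds.* In the second case above, rejection sampling accepts with probability at least $\delta$. So in both cases, $\mathrm{poly}(n)/\delta$ simulations estimate the relevant tests well enough that (8) holds for the estimates with $c/2$ in place of $c$. We clip the estimates to $[0,1]$.

Follow the branch that takes the best test until it meets a good vector, and takes the zero test afterwards. By Fact 2,
$$\tfrac c2\,N\,\Pr[\text{the branch meets no good vector}]\le\sqrt{N\ln n}.$$
For $N=\lceil16c^{-2}\ln n\rceil$, this probability is at most $1/2$.

*Rounding.* Let $y$ be good and let $S=D_y$. Each of the following holds with probability at least $0.9$ over the choice of $S$.

- $|S|\le k$. Its mean is at most $(1-\epsilon)k$ and its variance is at most $k$.
- $\Pr[I_P(S)<a]\le10\delta^{\rho-13\epsilon}\le\frac12\delta^{\rho-14\epsilon}$, by Markov's inequality.
- $\sigma(S)\ge(1-\epsilon)F(y)$. The Efron–Stein inequality and Lemma 3.1 give $\mathrm{Var}(\sigma(S))\le C^2\sigma(Z)^2/k$, and $\sigma(Z)\le F(y)$.

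Every node activated by $O$ is reached from some member of $O$. That member lies in $S_{y^*}$ with probability at least $\rho-2\epsilon$. Hence $F(y^*)\ge(\rho-2\epsilon)\sigma(O)$.

With high probability, the repetitions produce a candidate with all three properties. In step 5, estimate failure probabilities within $\frac14\delta^{\rho-14\epsilon}$ and spreads within a factor $1\pm\epsilon$. The output is then a $(\rho-14\epsilon,\rho-14\epsilon,\rho-14\epsilon)$-approximation. The sample sizes and the number of repetitions can be chosen so that the total error probability is at most $1/n$.

*Running time.* The anchor stage estimates probabilities down to $e^{-2B}=\delta^{O(1/\epsilon)}$. Each tree has $(M+3)^{O(N)}=n^{O_\epsilon(1)}$ vertices, and each vertex takes $\mathrm{poly}(n/\delta)$ time.

If $k<C_\epsilon L$, apply step 5 directly to all sets of size $k$. These include $O$, and the time is $n^{O_\epsilon(L)}$. Rescaling $\epsilon$ completes the proof. ∎

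### A.3 Proofs for Results in Section 4

We use two known results.

**Fact 3** ([8], Proposition 3.2, extending [9]). *For every $\eta\in(0,1/e)$, given a set system on a universe $\mathcal U$ and an integer $k$, it is NP-hard to distinguish the following cases.*

- *YES: some $k$ sets cover $\mathcal U$.*
- *NO: for every $\beta\le1$, any $\beta k$ sets cover at most a fraction $1-e^{-\beta}+\eta$ of $\mathcal U$.*

**Fact 4** (Kolmogorov and Yaglom; see [2], Section I.9). *Let $X_d$ be the size of generation $d$ of a branching process with one founder and Poisson(1) offspring. As $d\to\infty$, we have $d\Pr[X_d>0]\to2$. Conditioned on $X_d>0$, the variable $2X_d/d$ converges in law to an exponential variable of mean 1.*

**Proof of Theorem 4.1.** Take an instance of Fact 3, with $\eta$ small in terms of $\epsilon$. We may assume that every element lies in some set. We may also assume that $k$ exceeds any given constant, since otherwise exhaustive search decides the instance. Below, $o(1)$ refers to $k\to\infty$.

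*Construction.* The graph depends on two parameters $d,\mu=O(k)$.

- Each set is a node, with edges of probability 1 to its elements.
- Each element has edges of probability 1 to $W_0$ private leaves.
- There are layers $V_0,\dots,V_d$ of $W$ nodes each.
- Each element points to each node of $V_0$ with probability $1-e^{-\mu/(|\mathcal U|W)}$.
- Each node of $V_i$ points to each node of $V_{i+1}$ with probability $1-e^{-1/W}$.

Let $P=V_d$ and $T=k$. Rounding the probabilities to polynomially many bits changes what follows by $o(1)$.

An active node in effect throws a Poisson number of balls uniformly into the next layer. The mean is $\mu/|\mathcal U|$ for an element and 1 for a layer node. Thus a seed inside the layers activates at most one priority node in expectation.

Now seed set nodes that cover a fraction $z$ of $\mathcal U$. With $W=k^4$, the expected number of colliding pairs of balls is $O(k^3/W)=o(1)$. Up to probability $o(1)$, the number of active priority nodes is then generation $d$ of the process in Fact 4, started from a Poisson$(z\mu)$ number of founders.

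Choose $W_0$ so that $\eta W_0$ exceeds $k$ plus the number of nodes other than the private leaves. Choose $d$ and $\mu$ as follows.

- If $\alpha_3\ge\rho+\epsilon$, take $d=\lceil k/\eta\rceil$ and $\mu=e^{3\eta}Ld/2$. For $z=1$, the number of founders with at least $k$ descendants in generation $d$ is Poisson with mean $(e^\eta+o(1))L$.
- Otherwise, take $d=0$ and $\mu=(1+\eta)k$. For $z=1$, we have $I_P\ge k$ with probability $1-o(1)$.

In both cases a full cover is feasible. So $\sigma(O)\ge W_0|\mathcal U|$ on YES instances.

*The decision rule.* Run the supposed algorithm. In its output, replace each element node by a set containing it, which can only enlarge the cascade. Suppose that the result $S$ has $\beta k$ set nodes, covering a fraction $z$ of $\mathcal U$. Accept if $\beta\le1$ and $z>1-e^{-\beta}+\eta$.

NO instances are never accepted. Suppose that a YES instance is rejected although $S$ is an $(\alpha_1,\alpha_2,\alpha_3)$-approximation. Since $\sigma(S)\le(z+\eta)W_0|\mathcal U|$,
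$$\alpha_1-\eta\le z\le1-e^{-\beta}+\eta\le\rho+\eta .$$
This rules out $\alpha_1\ge\rho+\epsilon$.

It also gives $e^{-\beta}-e^{-1}\le3\eta$, and hence $1-\beta\le9\eta$. So the seeds that are not set nodes activate at most $9\eta k$ priority nodes in expectation.

*The case $\alpha_3\ge\rho+\epsilon$.* By Fact 4, the set nodes activate no priority node with probability at least $\delta^{ze^{3\eta}}-o(1)$. The other seeds activate fewer than $k/2\le\alpha_2T$ priority nodes with probability at least $1-18\eta$. Both events are decreasing in the live edges. For small $\eta$, Harris' inequality gives
$$\Pr[I_P(S)<\alpha_2T]\ge(1-18\eta)\,\delta^{\rho+\epsilon/2}-o(1).$$
Since $\delta^{-\epsilon/2}\ge2^\epsilon$, this exceeds $\delta^{\rho+\epsilon}$ once $\eta$ is small in terms of $\epsilon$ alone and $k$ is large. This is a contradiction.

*The remaining case.* Here $\alpha_2\ge\rho+\epsilon$ and $d=0$. The set nodes activate fewer than $(\rho+\epsilon/2)k$ priority nodes with probability $1-o(1)$. The other seeds activate fewer than $\epsilon k/2$ with probability at least $1-18\eta/\epsilon$. So
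$$\Pr[I_P(S)<\alpha_2T]>1/2\ge\delta^{\alpha_3},$$
which is again a contradiction.

YES instances are therefore accepted with probability at least $2/3$, which implies NP = RP. ∎
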